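\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Dir}{Dir}

\begin{document}
\title{\bf Borrowing of Strength in Hierarchical Finite Mixtures: Exact Minimax Rates for the Shared Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical mixtures are used on the premise that overlapping components are easier to tell apart when several groups are analysed jointly. This paper measures the gain for the Hierarchical Mixture of Finite Mixtures with a Gaussian location kernel and $M\ge3$ shared atoms, on which no separation is imposed. With $d\ge M$ groups of size $n$, the minimax rate for the atoms is
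\[
\max_{1\le r\le M}\ d^{-\frac1{2r}}\,n^{-\frac1{2(M+1-r)}},
\]
provided the range of the unknown Dirichlet parameter contains a value above $2M-2$. With $d<M$ groups it is $n^{-1/\{2(M-1+\lceil M/d\rceil)\}}$. The bounds match up to constants for all $d$ and $n$. In particular, $N$ observations arranged in $\sqrt N$ groups give an error of order at most $N^{-1/(M+1)}$, against $N^{-1/(4M-2)}$ for one group. With polylogarithmically many groups or more, the posterior attains the rate up to a logarithm, under a prior on either the Dirichlet parameter or the number of components. We also find the exact rate when the weights are arbitrary, and with it the level of heterogeneity at which a joint analysis starts to beat pooling.
\end{abstract}
{\it Keywords:} Finite mixtures, Minimax estimation, Multilevel data, Posterior contraction, Vector of finite Dirichlet processes.

\section{Introduction}
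Data often come in groups that consist of the same few subpopulations, mixed in different proportions. Hierarchical mixture models express this by giving the groups common atoms and their own weights. The best known example is the hierarchical Dirichlet process \citep{teh}. The Hierarchical Mixture of Finite Mixtures (HMFM) of \citet{colombi} places independent symmetric Dirichlet weights on $M$ common atoms, and reduces to the model of \citet{mh} when there is one group. The practical case for such models is the borrowing of strength. In the first experiment of \citet{colombi}, a component hidden by its neighbour is almost never detected by separate analyses, while the HMFM detects it in about half of the runs. We ask how closely overlapping components can be located from $d$ groups of size $n$.

For a single sample the answer is known. Following \citet{chen}, \citet{hk} proved that the minimax rate for an $M$-atomic mixing measure is $n^{-1/(4M-2)}$, and \citet{wy} attained it by a method of moments. When the weights are known to be equal, \citet{hmlm} showed that the rate improves to $n^{-1/(2M)}$.

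For grouped data, contraction rates have been obtained for the population polytope of an admixture \citep{n15}, for the base measure of a hierarchical Dirichlet process \citep{n16}, for mixtures of products \citep{wn} and for latent Dirichlet allocation \citep{do}. The closest work is that of \citet{nha}, on Gaussian admixtures with general Dirichlet weights. If the atoms have minimal separation $\Delta$, they bound the error by $(nd)^{-1/2}\Delta^{-(2M-2)}$ up to logarithms, and they show that the exponent of $\Delta$ is sharp; \citet{nhb} treat categorical kernels. This bound falls below $\Delta$ only when $\Delta$ exceeds $(nd)^{-1/(4M-2)}$, which is the resolution of a single sample of size $nd$. It therefore does not say whether the grouping itself improves resolution.

We show that it does, by a polynomial factor, and we determine the factor. The rate is not a function of $nd$. For $d\ge M$ it passes through $M$ phases, and its formula is symmetric in $d$ and $n$. In phase $r$, the least favourable configuration has two scales: $r$ atoms nearly coincide, and the other $M-r$ lie at a distance of order $\rho=n^{-1/\{2(M+1-r)\}}$. Within a group, the first $M-r$ moments are spent on the unknown weights of the outer atoms, and the next moment measures the weighted mean of the tight cluster with error $\rho$. Across groups, the distribution of this mean locates the $r$ atoms with error $\rho\,d^{-1/(2r)}$.

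Several tools are borrowed. Hermite polynomials give unbiased moment estimates, as in \citet{wy}. Dirichlet means are handled through the identity of \citet{cr}, in the spirit of \citet{do} and \citet{nhb}. Symmetric polynomials recover equally weighted atoms, as in \citet{hmlm}. Annihilating polynomials, and the use of several snapshots to shorten the range of measurements, are familiar in array processing \citep{wz,li}. Moment-preserving perturbations underlie the lower bounds of \citet{hk} and \citet{nha}. The new steps are a polynomial localization that works for every configuration of atoms, a random interpolation lemma that covers few groups, and a change of latent weights that yields the two-scale lower bound.

Section \ref{sec:model} sets up the model and the risk. Section \ref{sec:minimax} gives the minimax rates, first for Dirichlet and then for arbitrary weights. Section \ref{sec:post} concerns the posterior and sparse weights, and Section \ref{sec:disc} lists what remains open. The Supplementary materials contain the proofs.

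\section{Hierarchical finite mixtures}\label{sec:model}
Let $\phi$ be the standard normal density, $\Theta=[0,1]$, and $\Gamma\subset(0,\infty)$ a compact interval, possibly a single point. For $\tau\in\Theta^M$ and $\gamma\in\Gamma$, the groups $j=1,\dots,d$ are independent, with
\begin{equation}\label{model}
\begin{split}
y_{j,1},\dots,y_{j,n}\mid P_j&\ \iid\ \int\phi(\cdot-\theta)\,P_j(\mathrm d\theta),\qquad P_j=\sum_{m=1}^Mw_{j,m}\delta_{\tau_m},\\
w_j=(w_{j,1},\dots,w_{j,M})&\ \sim\ \Dir_M(\gamma,\dots,\gamma).
\end{split}
\end{equation}
This is the HMFM given its atoms, with a common Dirichlet parameter. We may write $w_{j,m}=S_{j,m}/T_j$, where the $S_{j,m}$ are independent $\operatorname{Gamma}(\gamma,1)$ variables and $T_j=\sum_mS_{j,m}$. Both $\tau$ and $\gamma$ are unknown, and atoms may coincide.

The loss is the Hausdorff distance between the sets of atoms,
\[
\ell(\tau,\tau')=\max\Big\{\max_m\dist(\tau_m,\tau'),\ \max_m\dist(\tau'_m,\tau)\Big\},\qquad \dist(c,\tau)=\min_m|c-\tau_m|.
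\]
It penalizes both missed and spurious components. The minimax risk at level $\alpha$ is
\[
R_\alpha(d,n)=\inf\Big\{t:\ \sup_{\tau,\gamma}\P_{\tau,\gamma}\{\ell(\hat\tau,\tau)>t\}\le\alpha\text{ for some estimator }\hat\tau\Big\},
\]
where estimators may be randomized. Throughout, $\alpha\in(0,\alpha_0]$ is fixed, with $\alpha_0$ a small constant depending on $M$ and $\Gamma$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M$, $\Gamma$, $\alpha$ and, where relevant, the prior.

\section{Minimax rates}\label{sec:minimax}
\subsection{Dirichlet weights}
Define
\begin{equation}\label{rate}
\varepsilon_{d,n}=
\begin{cases}
n^{-\frac1{2(M-1+\lceil M/d\rceil)}}, & d<M,\\[4pt]
\displaystyle\max_{1\le r\le M}d^{-\frac1{2r}}\,n^{-\frac1{2(M+1-r)}}, & d\ge M.
\end{cases}
\end{equation}

\begin{theorem}[Minimax rate for the shared atoms]\label{thm:main}
Let $M\ge3$. For all $d,n\ge1$, we have $R_\alpha(d,n)\lesssim\varepsilon_{d,n}$. If $d<M$ or $\max\Gamma>2M-2$, then
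\[
R_\alpha(d,n)\asymp\varepsilon_{d,n}.
\]
More precisely, the $r$-th term of the maximum in \eqref{rate} is a lower bound, up to a constant, whenever $r=M$ or $\max\Gamma>2r$. The same statements hold for $M=2$ if $\Gamma$ is a single point.
\end{theorem}

The case $d=1$ gives the exponent of \citet{hk}, and the case $n=1$ gives that of \citet{hmlm}. Phase $r$ gives way to phase $r+1$ at $d=n^{r(r+1)/\{(M+1-r)(M-r)\}}$, so all $M$ phases occur. For $M=3$ the rate is as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$d=1$ & $d=2$ & $3\le d\le n^{1/3}$ & $n^{1/3}\le d\le n^3$ & $d\ge n^3$\\
\hline
$n^{-1/10}$ & $n^{-1/8}$ & $d^{-1/2}n^{-1/6}$ & $d^{-1/4}n^{-1/4}$ & $d^{-1/6}n^{-1/2}$\\
\hline
\end{tabular}
\end{center}
A second group already changes the exponent, and $M$ groups nearly double it. The theorem also identifies the best way to allocate a given number of observations.

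\begin{corollary}[Optimal design]
Let $M\ge3$ and $\max\Gamma>2M-2$. Put $e_M=1/(M+1)$ for odd $M$ and $e_M=(M+1)/\{M(M+2)\}$ for even $M$. Then $R_\alpha(d,n)\gtrsim(nd)^{-e_M}$ for every design, and $R_\alpha(d,n)\asymp(nd)^{-e_M}$ when $d\asymp n$.
\end{corollary}

Indeed, the geometric mean of the terms $r$ and $M+1-r$ in \eqref{rate} is $(nd)^{-(M+1)/\{4r(M+1-r)\}}$, and the two terms are equal when $d=n$.

\subsection{Arbitrary weights and the comparison with pooling}
Part of the gain in Theorem \ref{thm:main} comes from the heterogeneity of the groups, and part from the form of the law of the weights. To separate the two, we now treat the $w_j$ as fixed unknown probability vectors that satisfy only
\begin{equation}\label{class}
\frac1d\sum_{j=1}^dw_{j,m}\ge\frac1{4M}\quad\text{for all }m,\qquad \frac1d\sum_{j=1}^dw_jw_j^\top\succeq\kappa^2I_M .
\end{equation}
The index $\kappa$ measures heterogeneity. It vanishes for identical groups, and its population value under \eqref{model} is given by $\kappa^2=1/\{M(M\gamma+1)\}$. Let $R^*_\alpha(d,n,\kappa)$ be the minimax risk over $\tau\in\Theta^M$ and all weights satisfying \eqref{class}.

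\begin{theorem}[Arbitrary weights]\label{thm:free}
Let $M\ge2$. There are constants $d_0$ and $\kappa_0>0$ such that, for $d\ge d_0$, $n\ge2$ and $0\le\kappa\le\kappa_0$,
\[
R^*_\alpha(d,n,\kappa)\asymp\min\Big\{(nd)^{-\frac1{4M-2}},\ (\kappa^2nd)^{-\frac1{2M}}+(\kappa^4n^2d)^{-\frac1{4M-2}}\Big\}.
\]
\end{theorem}

The first term is attained by pooling. Hence the group labels improve the rate if and only if
\[
\kappa\gg\max\big\{n^{-1/4},\ (nd)^{-(M-1)/(4M-2)}\big\}.
\]
For $M=3$, fixed $\kappa>0$ and $d=n=\sqrt N$, the error is $N^{-1/10}$ after pooling, $N^{-3/20}$ when heterogeneity is exploited, and $N^{-1/4}$ under the HMFM.

\section{Properties of the HMFM posterior}\label{sec:post}
\subsection{Contraction and the number of components}
Write $(M',\gamma',\tau')$ for the parameters of the fitted model. Given $M'$, let the atoms be i.i.d.\ from a base measure on $\Theta$ whose density is bounded away from zero. We consider two specifications:
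\begin{itemize}
\item[(a)] $M'=M$, and $\gamma'$ is independent of the atoms, with a density bounded away from zero on $\Gamma$ (or $\Gamma$ is a single point);
\item[(b)] $\gamma'=\gamma$, and $M'-1$ has a Poisson distribution, as in \citet{colombi}.
\end{itemize}
Put $L=\log(nd)$.

\begin{theorem}[Posterior contraction]\label{thm:post}
Let $n\ge M\ge3$. There is a constant $C$ such that, if $d\ge CL^2$, then under either specification
\[
\sup_{\tau,\gamma}\E_{\tau,\gamma}\,\Pi\big\{\ell(\tau',\tau)>CL\,\varepsilon_{d,n}\mid y\big\}\le\frac C{nd}.
\]
Under (b), if also $\diam(\tau)\ge CL^{1/2}(nd)^{-1/4}$, then $\E_{\tau,\gamma}\,\Pi(M'\ne M\mid y)\le C/(nd)$.
\end{theorem}

The last statement involves only the total spread of the atoms, and requires no gap between neighbours. The reason is that, for known $\gamma$, the variability between groups determines $M$.

\subsection{Sparse weights}
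In applications $\gamma$ is often small, so that some groups are dominated by one component. The last phase of \eqref{rate} then begins much earlier.

\begin{theorem}[Sparse weights]\label{thm:sparse}
Let $n\ge M\ge3$ and $\Gamma=\{\gamma\}$, with any $\gamma>0$. There is a constant $C$ such that, if $d\ge CL^2n^{M\gamma}$,
\[
n^{-1/2}d^{-1/(2M)}\lesssim R_\alpha(d,n)\lesssim L\,n^{-1/2}d^{-1/(2M)}.
\]
The upper bound is attained by a draw from the posterior under (a).
\end{theorem}

In Theorem \ref{thm:main} this rate requires $d\ge n^{M(M-1)/2}$. Thus, for $\gamma<(M-1)/2$, there are designs where the risk is polynomially smaller than $\varepsilon_{d,n}$. Some condition on $\Gamma$ is therefore necessary for the lower bound in Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}
Sharing atoms across groups changes the exponent of the estimation rate. With a balanced design and large $M$, the exponent is almost four times that of a single sample of the same total size.

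Three questions remain open. First, when $\max\Gamma\le2M-2$ and $d$ grows more slowly than in Theorem \ref{thm:sparse}, our bounds need not match. Second, Theorem \ref{thm:post} does not let $M$ and $\gamma$ be unknown together. The pair is then not identified, because duplicating each atom and halving $\gamma$ leaves the model unchanged. Unknown group-specific parameters $\gamma_j$ are covered only through Theorem \ref{thm:free}, by conditioning on the weights. Third, location-scale kernels have further degeneracies, and we have not determined their rates.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}\LARGE Supplementary materials\end{center}

\section{Auxiliary results}
\subsection{Notation and standard facts}
Put $\sigma=n^{-1/2}$. Polynomials have degree at most $2M$, and $\|g\|$ is the Euclidean norm of the coefficients of $g$. We write $Pg=\int g\,\mathrm dP$, $g(\tau)=(g(\tau_m))_m$ and $Q_x(z)=\prod_m(z-x_m)$. The symbol $\eta_0$ denotes a sufficiently small constant. Minimizers are chosen measurably.

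\paragraph{Moment estimates.} Replace each power $x^k$ in $g$ by the probabilists' Hermite polynomial of degree $k$, and average the result over a block of at least $n/(2M)$ observations of group $j$. The average $Z(g)$ is linear in $g$, and
\begin{equation}\label{herm}
\E[Z(g)\mid P_j]=P_jg,\qquad \operatorname{Var}[Z(g)\mid P_j]\lesssim\sigma^2\|g\|^2.
\end{equation}

\paragraph{Hellinger distance.} Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This is jointly convex and subadditive over products, and total variation is at most $h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hell}
|\E_pF-\E_qF|\le h(p,q)\big(\|F\|_{L^2(p)}+\|F\|_{L^2(q)}\big).
\end{equation}

\paragraph{Dirichlet means.} Computing $\E\exp(\sum_mS_{j,m}x_m)$ in two ways gives the identity of \citet{cr},
\begin{equation}\label{CR}
\E\Big(1-\sum_mw_{j,m}x_m\Big)^{-M\gamma}=\prod_m(1-x_m)^{-\gamma},\qquad\operatorname{Re}x_m<1.
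\end{equation}
Let $A_k(g)=\E(P_jg)^k$. Take $x=t\,g(\tau)$ in \eqref{CR}, expand in $t$, and raise to the power $-1/\gamma$. This shows that the coefficients of $Q_{g(\tau)}$ are polynomials in $A_1(g),\dots,A_M(g)$, whose own coefficients are smooth in $\gamma$. If a bar denotes the average over the atoms, then
\begin{equation}\label{A2}
A_1(g)=\bar g,\qquad A_2(g)=\bar g^2+\frac{\overline{g^2}-\bar g^2}{M\gamma+1}.
\end{equation}
Primes will denote the same quantities under a second parameter value.

\paragraph{Moment matching.} Let $\nu$ be a signed measure on $[0,1]$ that annihilates polynomials of degree less than $k$, and let $0<\rho\le1$. By Taylor's formula, for any Gaussian mixture density $f$ with atoms in $\Theta$,
\begin{equation}\label{taylor}
\Big|\int\phi(y-\rho x)\,\nu(\mathrm dx)\Big|\lesssim\|\nu\|_{TV}\,\rho^k\,e^{C|y|}f(y).
\end{equation}
Each moment of $e^{C|y|}$ is bounded uniformly over such $f$. Hence two mixture densities that differ by the integral in \eqref{taylor} are at Hellinger distance $\lesssim\|\nu\|_{TV}\rho^k$.

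\subsection{Localization of roots}
Put $c_0=1/(8M+6)$.

\begin{lemma}\label{lem:root}
Let $x,x'\in\R^M$ with $x_1=0$, and suppose at most $r$ entries of $x$ lie in $(-c_0,c_0)$. If $\|Q_x-\zeta Q_{x'}\|\le\eta|Q_x(\iu)|$ for some $\zeta\in\mathbb C$ and $\eta\le\eta_0$, then $\min_m|x'_m|\lesssim\eta^{1/r}$.
\end{lemma}
\begin{proof}
Factor $Q_x=q_1q_2$, where $q_1$ is monic and carries the roots in $(-c_0,c_0)$. Then $|q_2(0)|\asymp|Q_x(\iu)|$, and the Taylor coefficients of $1/q_2$ at zero, up to order $r$, are $\lesssim1/|q_2(0)|$. Compare the coefficients of degree $\deg q_1\le r$ in $q_1=Q_x/q_2$. Some coefficient of $Q_x$, of degree $k\le r$, must have modulus $\gtrsim|Q_x(\iu)|$, and $k\ge1$ because $Q_x(0)=0$.

For small $\eta$, the same lower bound holds for the $k$-th coefficient of $\zeta Q_{x'}$, whereas $|\zeta Q_{x'}(0)|\le\eta|Q_x(\iu)|$. If no $x'_m$ is zero, the ratio of these two coefficients is, up to sign, the $k$-th elementary symmetric function of the $1/x'_m$. Thus $\eta^{-1}\lesssim(\min_m|x'_m|)^{-k}$.
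\end{proof}

\begin{lemma}\label{lem:loc}
Let $c$ be an entry of $\tau$, and suppose at most $r$ entries of $\tau$ lie in $(c-\rho,c+\rho)$. Let $G$ be a real polynomial with $G(c)=1$, and put
\[
g_b(x)=G(x)\{1+b(x-c)/\rho\}-1,\qquad b=1,\dots,2M+1.
\]
If $\|Q_{g_b(\tau)}-Q_{g_b(\tau')}\|\le\eta\le\eta_0$ for all $b$, then $\dist(c,\tau')\lesssim\rho\,\eta^{1/r}$.
\end{lemma}
\begin{proof}
Suppose $|g_b(x)|\le t\le c_0$ for two different values of $b$. Subtracting gives $|G(x)(x-c)|\le2t\rho$, and then $|G(x)-1|\le(4M+3)t\le1/2$. Hence
\begin{equation}\label{two}
|x-c|\le4t\rho<\rho.
\end{equation}
So an atom at distance at least $\rho$ from $c$ satisfies $|g_b|\le c_0$ for at most one $b$. Discard these values of $b$; at least $M+1$ remain. For each of them, $g_b(c)=0$ and Lemma \ref{lem:root} gives an index $m$ with $|g_b(\tau'_m)|\lesssim\eta^{1/r}$. Two values of $b$ share the same $m$, and \eqref{two} applies to $\tau'_m$.
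\end{proof}

\subsection{Stability of the atoms}
\begin{lemma}\label{lem:second}
Consider parameters $(M,\gamma,\tau)$ and $(M',\gamma',\tau')$. Let $g_1(x)=x-\bar\tau$, $g_2=g_1^2$, $V=A_1(g_2)$ and $V'=A'_1(g_2)$. Suppose $\eta\le\eta_0$ and
\[
|A'_1(g_1)|\lesssim\eta\big(\sqrt{V+V'}+\sigma\big),\qquad|V-V'|+|A_2(g_1)-A'_2(g_1)|\lesssim\eta(V+V'+\sigma).
\]
Then, uniformly in $M'$,
\[
V'\lesssim V+\eta\sigma,\qquad V\Big|\frac1{M\gamma+1}-\frac1{M'\gamma'+1}\Big|\lesssim\eta(V+\sigma).
\]
\end{lemma}
\begin{proof}
The first bound follows by absorbing $\eta V'$. With $b=A'_1(g_1)$, the quantities $b^2$, $|V-V'|$ and $|A_2(g_1)-A_2'(g_1)|$ are then all $\lesssim\eta(V+\sigma)$. The second bound follows because, by \eqref{A2}, $A_2(g_1)=V/(M\gamma+1)$ and $A'_2(g_1)=b^2+(V'-b^2)/(M'\gamma'+1)$.
\end{proof}

The main inequality uses a Hilbert norm adapted to the atoms and to the group size,
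\[
\|g\|_\tau^2=\sum_mg(\tau_m)^2+\sigma^2\|g\|^2.
\]

\begin{proposition}\label{prop}
Let $(\tau,\gamma),(\tau',\gamma')\in\Theta^M\times\Gamma$, where either $M\ge3$, or $M=2$ and $\gamma=\gamma'$. Suppose that $\eta\le\eta_0$ and that, for all $k\le M$ and all $g$ of degree at most $M$,
\begin{equation}\label{close}
|A_k(g)-A'_k(g)|\le\eta\big(\|g\|_\tau+\|g\|_{\tau'}\big)^k.
\end{equation}
Then $\ell(\tau,\tau')\lesssim\psi(\eta):=\max_{1\le r\le M}\eta^{1/r}\sigma^{1/(M+1-r)}$.
\end{proposition}
\begin{proof}
By \eqref{A2}, $A_2(g)\asymp\sum_mg(\tau_m)^2$. So \eqref{close} with $k=2$ gives $\|g\|_\tau\asymp\|g\|_{\tau'}$. The hypotheses of Lemma \ref{lem:second} also follow from \eqref{close}, whence
\begin{equation}\label{gam}
V'\lesssim V+\eta\sigma,\qquad V|\gamma-\gamma'|\lesssim\eta(V+\sigma).
\end{equation}
If $|g|\lesssim1$ on the atoms of both $\tau$ and $\tau'$, the remark after \eqref{CR} gives
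\begin{equation}\label{coef}
\|Q_{g(\tau)}-Q_{g(\tau')}\|\lesssim\eta(1+\sigma\|g\|)^M+|\gamma-\gamma'|.
\end{equation}
By symmetry, it suffices to bound $\dist(c,\tau')$ for each atom $c$ of $\tau$.

\emph{Case 1: $V\ge\sigma$ or $\gamma=\gamma'$.} Here $|\gamma-\gamma'|\lesssim\eta$. Order the distances $|\tau_m-c|$ as $0=D_1\le\dots\le D_M$, and put $D_{M+1}=\infty$ and $\rho_k=\sigma^{1/(M+1-k)}$. Let $r\le M$ be the largest index with $D_r\le\rho_r$, and let $\rho=\min(\rho_r,D_{r+1})$. At most $r$ atoms lie in $(c-\rho,c+\rho)$.

Let $O=\{m:|\tau_m-c|>\rho\}$. If $\rho=\rho_r$, then $|O|\le M-r$. Otherwise $\rho=D_{r+1}>\rho_{r+1}$ and $|O|\le M-r-1$. In both cases $\rho^{|O|+1}\ge\sigma$. Take
\[
G(x)=\prod_{m\in O}\frac{x-\tau_m}{c-\tau_m}
\]
in Lemma \ref{lem:loc}. Each $g_b$ has degree at most $M$, and $\|g_b\|\lesssim\rho^{-|O|-1}\le1/\sigma$. It equals $-1$ on the atoms in $O$. It is bounded on the other atoms of $\tau$, where each factor of $G$ has modulus at most $2$. Hence $\|g_b\|_{\tau'}\asymp\|g_b\|_\tau\lesssim1$, and the right side of \eqref{coef} is $\lesssim\eta$. Lemma \ref{lem:loc} gives $\dist(c,\tau')\lesssim\rho_r\eta^{1/r}\le\psi(\eta)$.

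In the remaining cases $M\ge3$.

\emph{Case 2: $V\le\eta\sigma$.} By \eqref{gam}, all atoms of $\tau$ and $\tau'$ are within $O(\sqrt{\eta\sigma})$ of $\bar\tau$. Moreover $\sqrt{\eta\sigma}\le\eta^{1/2}\sigma^{1/(M-1)}\le\psi(\eta)$.

\emph{Case 3: $\eta\sigma<V<\sigma$.} Take $\rho=\diam(\tau)/2\asymp\sqrt V$, $G=1$ and $r=M-1$ in Lemma \ref{lem:loc}. By \eqref{gam}, all atoms of $\tau'$ are within $O(\rho)$ of $c$. So \eqref{coef} applies to $g_b$, with right side of order at most
\[
\eta_1=\eta(\sigma/\rho)^M+\eta\sigma/\rho^2 .
\]
Using Lemma \ref{lem:loc} if $\eta_1$ is small, and the bound $O(\rho)$ otherwise, we get
\[
\dist(c,\tau')\lesssim\rho\min(1,\eta_1)^{\frac1{M-1}}\lesssim\sigma\eta^{\frac1M}+\rho^{1-\frac2{M-1}}(\eta\sigma)^{\frac1{M-1}}.
\]
Since $M\ge3$ and $\rho\lesssim\sqrt\sigma$, the last term is $\lesssim\sigma^{1/2}\eta^{1/(M-1)}$. Both terms are therefore $\lesssim\psi(\eta)$.
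\end{proof}

\subsection{Random interpolation}
We use the following consequence of compactness. Let $F$ be a polynomial of bounded degree in a bounded number of independent $\operatorname{Gamma}(\gamma,1)$ variables, whose largest coefficient has modulus one. For each $\alpha'>0$ there are constants $b,B>0$, independent of $F$ and of $\gamma\in\Gamma$, such that
\begin{equation}\label{anti}
\P(b\le|F|\le B)\ge1-\alpha'.
\end{equation}
Indeed, these polynomials form a compact set, each vanishes only on a null set, and the gamma densities with $\gamma\in\Gamma$ have a common integrable envelope.

\begin{lemma}\label{lem:interp}
Let $d,k\le M$ and $N\le dk-1$. Let $u_1,\dots,u_N\in[-1,1]$, and let $S_1,\dots,S_N\in\R^d$ have independent $\operatorname{Gamma}(\gamma,1)$ entries. For each $\alpha'>0$ there is a constant $B$, independent of $u$, with the following property. With probability at least $1-\alpha'$, there exist $a_0,\dots,a_{k-1}\in\R^d$ such that $|a_0|=1$, $|a_i|\le B$ and
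\[
S_m\cdot\sum_{i<k}a_iu_m^{k-1-i}=0,\qquad m=1,\dots,N.
\]
\end{lemma}
\begin{proof}
Adding equations, we may take $N=dk-1$. Suppose first that the $u_m$ are distinct. The signed maximal minors of the $N\times dk$ matrix $(S_{j,m}u_m^{k-1-i})$ solve the system. Expand along the $d$ blocks of columns. The minor that omits column $(j,i)$ equals
\[
\sum\pm\,e_i(u_{I_j})\prod_{l=1}^d\Big\{\operatorname{Van}(u_{I_l})\prod_{m\in I_l}S_{l,m}\Big\}.
\]
Here $e_i$ is the elementary symmetric function, $\operatorname{Van}$ is the Vandermonde determinant, and the sum is over ordered partitions $(I_1,\dots,I_d)$ of the rows with $|I_j|=k-1$ and $|I_l|=k$ for $l\ne j$.

Let $V_*>0$ be the largest value of $\prod_l|\operatorname{Van}(u_{I_l})|$, which does not depend on $j$. Different partitions give different monomials in $S$. So every minor has coefficients of modulus at most $2^kV_*$, and the minors with $i=0$ have a coefficient of modulus $V_*$. By \eqref{anti}, with the required probability, all minors are $\lesssim V_*$ and those with $i=0$ are $\gtrsim V_*$ in modulus. Normalizing gives the claim.

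For general $u$, approximate by vectors with distinct entries. The admissible $(a_i)$ form a compact set, so the event for $u$ contains the upper limit of the approximating events. That upper limit has probability at least $1-\alpha'$.
\end{proof}

\section{Proofs of the main results}
\subsection{Proof of Theorem \ref{thm:main}: upper bounds}\label{sec:upper}
\paragraph{Many groups.} Suppose $n\ge M$. Take $M$ disjoint blocks of size $\lfloor n/M\rfloor$ in each group, with averages $Z_{j,b}(g)$, and put
\[
U_{j,k}(g)=\prod_{b\le k}Z_{j,b}(g),\qquad\hat A_k(g)=\frac1d\sum_jU_{j,k}(g).
\]
By \eqref{herm}, $\E[Z_{j,b}(g)^2\mid P_j]\lesssim\|g\|_\tau^2$. Conditional independence then gives
\begin{equation}\label{U}
\E U_{j,k}(g)=A_k(g),\qquad\E U_{j,k}(g)^2\lesssim\|g\|_\tau^{2k}.
\end{equation}
Let $(\hat\tau,\hat\gamma)$ minimize over $\Theta^M\times\Gamma$ the continuous function
\[
\mathcal D(\tau',\gamma')=\max_{k\le M}\ \sup_{\deg g\le M,\ g\ne0}\frac{|\hat A_k(g)-A'_k(g)|}{\|g\|_{\tau'}^k}.
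\]
At the true parameter, $\hat A_k-A_k$ is the diagonal of a centred $k$-linear form. In a basis orthonormal for $\|\cdot\|_\tau$, this form has boundedly many coordinates, each with variance $\lesssim1/d$. Hence $\mathcal D(\hat\tau,\hat\gamma)\le\mathcal D(\tau,\gamma)\le Cd^{-1/2}$ with probability at least $1-\alpha$. On that event, \eqref{close} holds for $(\tau,\gamma)$ and $(\hat\tau,\hat\gamma)$ with $\eta=Cd^{-1/2}$. If $d$ exceeds a constant $d_1\ge M$, Proposition \ref{prop} gives $\ell(\hat\tau,\tau)\lesssim\varepsilon_{d,n}$.

If $n<M$, one observation from each group estimates the first $M$ power sums of $\tau$ with error $O(d^{-1/2})$. By Newton's identities, a minimum distance estimator satisfies $\ell(\hat\tau,\tau)^M\lesssim\|Q_{\hat\tau}-Q_\tau\|\lesssim d^{-1/2}$, which suffices.

\paragraph{Few groups.} Let $d\le M$, $k=\lceil M/d\rceil$ and $K=M-1+k$. We show that the error $\sigma^{1/K}$ is attainable. This also covers $M<d\le d_1$, by using only $M$ groups.

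Let $Z_j$ be the average over the whole of group $j$. By \eqref{herm} and linearity, there is a constant $C_0$ such that, with probability at least $1-\alpha/2$,
\[
|(Z_j-P_j)(x^iQ_{\tau'})|\le C_0\sigma\qquad\text{for all }j\le d,\ i<k,\ \tau'\in\Theta^M.
\]
Let $\mathcal F$ be the set of $\tau'\in\Theta^M$ with $|Z_j(x^iQ_{\tau'})|\le C_0\sigma$ for all $j\le d$ and $i<k$. On the above event, $\tau\in\mathcal F$ and
\begin{equation}\label{feas}
|P_j(x^iQ_{\tau'})|\le2C_0\sigma\qquad\text{for all }j\le d,\ i<k,\ \tau'\in\mathcal F.
\end{equation}
We claim that, outside a further event of probability $\alpha/2$,
\begin{equation}\label{cover}
\sup_{\tau'\in\mathcal F}\max_m\dist(\tau_m,\tau')\lesssim\sigma^{1/K}.
\end{equation}
Given the claim, choose $\hat\tau\in\mathcal F$ to minimize $\sup_{\tau'\in\mathcal F}\max_m\dist(\hat\tau_m,\tau')$. The minimum is at most the left side of \eqref{cover}. Since both $\tau$ and $\hat\tau$ lie in $\mathcal F$, we get $\ell(\hat\tau,\tau)\lesssim\sigma^{1/K}$.

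To prove \eqref{cover}, fix an atom $c$ of $\tau$, a small constant $\lambda$ and a large constant $A$. By the pigeonhole principle, there is $\rho\in[A\sigma^{1/K},\lambda^{-M}A\sigma^{1/K}]$ such that no atom has distance from $c$ in $(\lambda\rho,\rho]$. We show that $\dist(c,\tau')<\rho$ for all $\tau'\in\mathcal F$, and may assume $\rho\le1$.

Let $I=\{m:|\tau_m-c|\le\lambda\rho\}$ and $S_m=(S_{j,m})_{j\le d}$. Apply Lemma \ref{lem:interp} to $u_m=\rho/(\tau_m-c)$, $m\notin I$, and put
\[
p(x)=(p_j(x))_{j\le d}=\sum_{i<k}a_i\{(x-c)/\rho\}^i.
\]
Then $S_m\cdot p(\tau_m)=0$ for $m\notin I$. We choose the $a_i$ as functions of $(S_m)_{m\notin I}$, so they are independent of $(S_m)_{m\in I}$. By Lemma \ref{lem:interp} and \eqref{anti}, with probability at least $1-\alpha/(2M)$,
\[
|a_i|\le B,\qquad T_j\le B,\qquad\Big|a_0\cdot\sum_{m\in I}S_m\Big|\ge b,
\]
where $b$ and $B$ do not depend on $\lambda$, $A$ or $\tau$. By \eqref{feas}, every $\tau'\in\mathcal F$ satisfies
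\[
\Big|\sum_{m\in I}S_m\cdot p(\tau_m)\,Q_{\tau'}(\tau_m)\Big|=\Big|\sum_jT_j\,P_j(p_jQ_{\tau'})\Big|\lesssim\sigma\rho^{1-k}.
\]
Suppose $\dist(c,\tau')\ge\rho$. For $m\in I$, we have $Q_{\tau'}(\tau_m)=Q_{\tau'}(c)\{1+O(\lambda)\}$ and $p(\tau_m)=a_0+O(\lambda)$. For small $\lambda$, the left side is therefore at least $b|Q_{\tau'}(c)|/2\ge b\rho^M/2$. This gives $\rho^K\lesssim\sigma$, which is false for large $A$. A union bound over $c$ proves \eqref{cover}. \qed

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}
\paragraph{Few groups.} Let $d<M$, with $k$ and $K$ as above, and fix $\gamma\in\Gamma$. Put $\tau=\rho a$, where $a$ has the uniform prior on $\{0<a_1<\dots<a_M<1\}$. The latent point $\omega=(a,w_1,\dots,w_d)$ has a positive continuous density on an open set of dimension $M+d(M-1)$. Consider the map
\[
\Phi(\omega)=\Big(\sum_mw_{j,m}a_m^i\Big)_{j\le d,\ 1\le i\le K-1}.
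\]
Its target has dimension $d(M-1)+d(k-1)$, which is smaller because $d(k-1)<M$.

Apply the constant rank theorem near a point $\omega_0$ of maximal rank. It gives a local diffeomorphism $\Psi$ with $\Phi\circ\Psi=\Phi$ and $\Psi\omega_0\ne\omega_0$. Since $K\ge M$, the vector $a$ and the value of $\Phi$ determine the weights. So the atoms of $\omega_0$ and $\Psi\omega_0$ differ. On a compact neighbourhood $\mathcal V$ of $\omega_0$, the atoms of $\omega$ and $\Psi\omega$ are at Hausdorff distance greater than some $2c>0$.

Take $\rho$ to be a small multiple of $\sigma^{1/K}$. By \eqref{taylor}, the laws of the data given $\omega$ and given $\Psi\omega$ have $h^2\lesssim nd\rho^{2K}$, so their total variation distance is at most $1/2$. For any estimator and any $\omega\in\mathcal V$, the two conditional probabilities of a loss above $c\rho$ thus add up to at least $1/2$. Integrate over $\mathcal V$. The densities at $\omega$ and $\Psi\omega$ and the Jacobian of $\Psi$ are bounded below there, so the Bayes probability of a loss above $c\rho$ is bounded below by a positive constant. This proves the bound for small $\alpha_0$.

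\paragraph{Phase $r$.} Put $s=M+1-r$ and $\rho=\sigma^{1/s}$. Fix $\gamma\in\Gamma$, with $\gamma>2r$ if $r<M$.

\emph{Step 1: the two configurations.} Take a monic polynomial with $r$ simple roots $a_1,\dots,a_r$ in $(0,1)$, and add a small nonzero constant to it. The new roots $a'_1,\dots,a'_r$ lie in $(0,1)$, differ from all the $a_m$, and have the same elementary symmetric functions of degree less than $r$. Let $b_l=l/s$ for $0\le l<s$. For $t$ in a short interval $[0,t_0]$, put
\[
\tau_t=\rho\,(ta_1,\dots,ta_r,b_1,\dots,b_{s-1}),
\]
and define $\tau'_t$ from $a'$ in the same way. Then $\ell(\tau_t,\tau'_t)\gtrsim\rho t$.

Let $p_t$ and $p'_t$ be the corresponding densities of one group. This density is a smooth symmetric function of the first $r$ atoms. Its Taylor term of degree $k$ at zero is therefore a symmetric polynomial of degree $k$. Hence $p_t$ and $p'_t$, and also their square roots, have the same $t$-derivatives at $t=0$ up to order $r-1$. We shall show that
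\begin{equation}\label{smooth}
\sup_{0\le t\le t_0}\big\|\partial_t^r\sqrt{p_t}\big\|_{L^2}\lesssim1
\end{equation}
uniformly in $n$, and likewise for $p'_t$. Taylor's formula with integral remainder then gives $h(p_t,p'_t)\lesssim t^r$. For $t$ a small multiple of $d^{-1/(2r)}$, the laws of the $d$ groups are within $1/2$ in total variation. The two-point argument yields $R_\alpha(d,n)\gtrsim\rho\,d^{-1/(2r)}$, which is the $r$-th term of \eqref{rate}.

\emph{Step 2: a change of latent weights.} Write the weights as $(\pi_0v_1,\dots,\pi_0v_r,\pi_1,\dots,\pi_{s-1})$, with independent $v\sim\Dir_r(\gamma,\dots,\gamma)$ and $\pi\sim\Dir_s(r\gamma,\gamma,\dots,\gamma)$. In units of $\rho$, the mixing measure is
\[
\tilde P_t=\pi_0\sum_{m\le r}v_m\delta_{ta_m}+\sum_{l\ge1}\pi_l\delta_{b_l}.
\]
Let $\mathcal L_0,\dots,\mathcal L_{s-1}$ be the Lagrange polynomials of the nodes $b_l$. Put $\xi_l=\tilde P_t\mathcal L_l$ and $\lambda_l=\sum_mv_m\mathcal L_l(ta_m)$. For small $t_0$ we have $\lambda_0\ge1/2$, and
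\begin{equation}\label{change}
\pi_0=\xi_0/\lambda_0,\qquad\pi_l=\xi_l-\xi_0\lambda_l/\lambda_0\quad(l\ge1).
\end{equation}
The map $\pi\mapsto\xi$ preserves the sum of the coordinates and has Jacobian $\lambda_0$. Given $v$, the joint density of $\xi$ and the observations is thus
\[
J_t=C\lambda_0^{-1}(\pi_0)_+^{r\gamma-1}\prod_{l\ge1}(\pi_l)_+^{\gamma-1}\prod_{i\le n}f_t(y_i),\qquad f_t(y)=\int\phi(y-\rho x)\tilde P_t(\mathrm dx),
\]
with $\pi$ given by \eqref{change}. If $r=M$, there is no $\xi$ and only the last product remains. From now on, derivatives in $t$ are taken with $(v,\xi,y)$ fixed.

If $r<M$, then $\gamma-1>r$. So in all cases $J_t$ is $r$ times continuously differentiable in $t$, and these derivatives vanish where $J_t=0$. For fixed $y$, they are bounded and supported on a bounded set of $\xi$. We may therefore differentiate under the integral over $(v,\xi)$, which gives
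\begin{equation}\label{score}
\partial_t^kp_t/p_t=\E\big[\partial_t^kJ_t/J_t\mid y\big],\qquad k\le r.
\end{equation}

\emph{Step 3: bounds on the scores.} With $\xi$ fixed, the moments of $\tilde P_t$ of order less than $s$ do not depend on $t$. So subtracting from $\phi(y-\rho x)$ its Taylor polynomial in $x$ of degree $s-1$ does not affect $\partial_t^kf_t$. The remainder and its first $r$ derivatives in $x$ are $\lesssim\rho^se^{C|y|}\phi(y)$ on $[0,1]$. On $\{J_t>0\}$, the weights and atoms of $\tilde P_t$ have bounded derivatives in $t$. Since $\rho^s=\sigma$, we obtain
\[
|\partial_t^kf_t(y)|\lesssim\sigma e^{C|y|}f_t(y),\qquad\int\partial_t^kf_t(y)\,\mathrm dy=0,\qquad1\le k\le r.
\]
Now $\partial_t^k\log f_t$ equals $\partial_t^kf_t/f_t$ plus a linear combination of products of at least two such ratios. Under $f_t$, it thus has mean $O(\sigma^2)$ and $L^{2r}$ norm $O(\sigma)$. By the Marcinkiewicz--Zygmund inequality, its sum over the $n$ observations has $L^{2r}$ norm $\lesssim\sqrt n\,\sigma+n\sigma^2\lesssim1$, conditionally on $(v,\xi)$.

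By \eqref{change}, the other factors of $J_t$ contribute $O(1+\sum_{l\ge1}\pi_l^{-k})$ to $\partial_t^k\log J_t$. Since $\gamma>2r$ whenever such $\pi_l$ are present, $\E\pi_l^{-2r}<\infty$. Hence $\E|\partial_t^k\log J_t|^{2r/k}\lesssim1$ for $k\le r$.

The ratio $\partial_t^kJ_t/J_t$ is a linear combination of products of logarithmic derivatives whose orders add up to $k$. H\"older's inequality, \eqref{score} and Jensen's inequality give
\[
\E\big|\partial_t^kp_t/p_t\big|^{2r/k}\lesssim1,\qquad1\le k\le r.
\]
Finally, $(\partial_t^r\sqrt{p_t})/\sqrt{p_t}$ is a linear combination of products of the ratios $\partial_t^kp_t/p_t$, with orders adding up to $r$. A second use of H\"older's inequality proves \eqref{smooth}. \qed

\subsection{Proof of Theorem \ref{thm:free}}
\paragraph{Upper bound.} Pooling estimates the first $2M-1$ moments of $d^{-1}\sum_jP_j$ with error $O((nd)^{-1/2})$. By \citet[Proposition 1]{wy}, two $M$-atomic distributions on $[-1,1]$ whose first $2M-1$ moments differ by at most $\delta$ are at Wasserstein distance $O(\delta^{1/(2M-1)})$. When all masses are at least $1/(4M)$, this distance bounds $\ell$ up to a constant. So a minimum distance estimator attains $(nd)^{-1/(4M-2)}$.

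For the second bound, split each group into two blocks. For polynomials $g,q$ of degree at most $M$, put
\[
\hat B(g,q)=\frac1d\sum_jZ_{j,1}(g)Z_{j,2}(q),\qquad B(g,q)=\frac1d\sum_j(P_jg)(P_jq),\qquad|g|_B^2=B(g,g).
\]
The difference $\hat B-B$ consists of two terms linear in the errors $Z_{j,b}-P_j$ and one term bilinear in them. Expand the arguments of the errors in monomials, and the arguments of $P_j$ in a $B$-orthonormal basis modulo the null space of $B$. By \eqref{herm}, with probability at least $1-\alpha$, for all $g$ and $q$,
\begin{equation}\label{Bhat}
|(\hat B-B)(g,q)|\le C\sigma d^{-1/2}\big\{\|g\|\,|q|_B+\|q\|\,|g|_B+\sigma\|g\|\,\|q\|\big\}.
\end{equation}
The estimator is any $\tau'$ which, for some weights satisfying \eqref{class}, has a form $B'$ that satisfies \eqref{Bhat}.

Take $g=Q_\tau$ and $q=Q_\tau-Q_{\tau'}$. Then $B(g,q)=0$ and $B'(g,q)=|Q_\tau|_{B'}^2$. Apply \eqref{Bhat} to both forms, and repeat with $\tau$ and $\tau'$ exchanged. With $\beta=\max(|Q_\tau|_{B'},|Q_{\tau'}|_B)$, we find
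\[
\beta^2\lesssim\sigma d^{-1/2}\big(\beta+\sigma\|Q_\tau-Q_{\tau'}\|\big).
\]
By symmetry, assume $\ell=\ell(\tau,\tau')=\dist(\tau'_1,\tau)$. Let $D=\max_m|\tau'_1-\tau_m|\ge\ell$. All atoms of $\tau$ and $\tau'$ are within $2D$ of $\tau'_1$, so $\|Q_\tau-Q_{\tau'}\|\lesssim D$. By \eqref{class}, $\beta\ge\kappa|Q_\tau(\tau'_1)|\ge\kappa\ell^{M-1}D$. Therefore either $\kappa\ell^M\lesssim\sigma d^{-1/2}$ or $\kappa^2\ell^{2M-1}\lesssim\sigma^2d^{-1/2}$, as required.

\paragraph{Lower bound.} Let $\mu$ be uniform on $M$ distinct points of $(0,1)$. Near $\mu$, the first $2M-1$ moments are local coordinates for $M$-atomic distributions, because confluent Vandermonde matrices are invertible. Perturbing the last moment gives an $M$-atomic $\mu'$ with masses at least $1/(2M)$ and the same first $2M-2$ moments as $\mu$. Its support must differ from that of $\mu$.

The two measures have the same orthonormal polynomials $1,q_1,\dots,q_{M-1}$. Put $\nu_i=q_i\mu$ and $\nu'_i=q_i\mu'$. Both annihilate polynomials of degree less than $i$, and $\nu_i-\nu'_i$ annihilates those of degree less than $2M-1-i$.

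Let $\xi_{j,i}$ be independent uniform signs and $A=2\sqrt M$. Under the first hypothesis, $P_j$ is the image under $x\mapsto\rho x$ of
\[
\mu+A\kappa\sum_{i=1}^{M-1}\xi_{j,i}\nu_i.
\]
The second hypothesis uses $\mu'$ and $\nu'_i$. The two sets of atoms are at distance $\gtrsim\rho$. For small $\kappa_0$, all weights are at least $1/(4M)$. For $d\ge d_0$, with probability at least $0.9$, the empirical second moment matrix of the vectors $(1,\xi_j)$ is at least $I/2$. On that event, Parseval's identity gives $d^{-1}\sum_j(w_j\cdot x)^2\ge A^2\kappa^2|x|^2/(4M)$, so \eqref{class} holds.

We pass from the law of one group under the first hypothesis to its law under the second in finitely many steps. First replace $\mu$ by $\bar\mu=(\mu+\mu')/2$, then each $\nu_i$ by $\nu'_i$ in turn, and finally $\bar\mu$ by $\mu'$. For small $\kappa_0$ we have $A\kappa\sum_i(|\nu_i|+|\nu'_i|)\le\bar\mu/4$, so all intermediate measures are positive. By convexity and \eqref{taylor}, the first and last steps have $h\lesssim\sqrt n\,\rho^{2M-1}$.

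Consider step $i$, conditionally on the other signs. It joins the endpoints of the path
\[
p_t(y)=\frac12\sum_{\xi=\pm1}\prod_{l\le n}f(y_l)\{1+\xi v_t(y_l)\},\qquad v_t=v_0+t\dot v,\quad0\le t\le1.
\]
Here $f$ is a Gaussian mixture, $\int v_tf=\int\dot vf=0$ and $|v_t|\le1/2$. By \eqref{taylor}, $|v_t|\lesssim ue^{C|y|}$ and $|\dot v|\lesssim u'e^{C|y|}$, where $u=\kappa\rho^i$ and $u'=\kappa\rho^{2M-1-i}$. Conditioning also on $\xi$ gives $h(p_0,p_1)\lesssim\sqrt n\,u'\le\sqrt n\,\kappa\rho^M$.

We claim that $h(p_0,p_1)\lesssim nuu'=n\kappa^2\rho^{2M-1}$ as well. If $nu^2>1$, this follows from the last bound. Otherwise, use the formula
\[
\partial_t\log p_t=\tanh\Big(\sum_l\operatorname{artanh}v_t(y_l)\Big)\sum_l\frac{\dot v}{1-v_t^2}(y_l)-\sum_l\frac{\dot v\,v_t}{1-v_t^2}(y_l).
\]
Given $\xi$, the terms of the first two sums are independent, with means $O(u^2)$ and $O(uu')$. These sums thus have $L^4$ norms $\lesssim\sqrt n\,u$ and $\lesssim\sqrt n\,u'$. The third sum has $L^2$ norm $\lesssim nuu'$. So the Fisher information along the path is $\lesssim(nuu')^2$, which proves the claim.

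Altogether, the laws of the $d$ groups satisfy
\[
h^2\lesssim nd\rho^{4M-2}+\min\big\{\kappa^2nd\rho^{2M},\ \kappa^4n^2d\rho^{4M-2}\big\}.
\]
When $\rho$ is a small multiple of the stated rate, $h\le0.1$. After conditioning both priors on \eqref{class}, the total variation distance is at most $0.3$. The two-point argument completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:post}}
We first bound the Hellinger distance by the testing argument of \citet{lecam} and \citet{ggv}. Put $N=nd$, $A=2M+3$ and $\eta=C_1L/\sqrt d$. Let $\mathcal B$ be the set of parameters for which $M'>AL$, or the density of one group is at Hellinger distance more than $\eta$ from the true one.

Take two parameters in the support of the prior with the same number of components. The total variation distance between the laws of the whole sample is $\lesssim\sqrt N$ times their maximum coordinate difference. This follows from Pinsker's inequality, applied to the joint law of weights, allocations and observations.

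Cover the part of $\mathcal B$ with $M'\le AL$ by $e^{O(L^2)}$ cubes of side $N^{-A}$, and pick a point of $\mathcal B$ in each. The likelihood ratio test of the truth against such a point has both errors at most $e^{-d\eta^2/2}$. Let $\varphi$ be the maximum of these tests. For large $C_1$, it has level at most $1/N$, and its type II error is $\lesssim N^{1/2-A}$ on the covered set. The Poisson tail gives $\Pi(M'>AL)\lesssim N^{-A}$.

Let $\mathcal U$ be the ball of radius $N^{-3/2}$ around the true parameter. Then $\Pi(\mathcal U)\gtrsim N^{-3(M+1)/2}$, and the prior average of the sample law over $\mathcal U$ is within $O(1/N)$ of the true law. Restricting the denominator of the posterior to $\mathcal U$ gives
\begin{equation}\label{hcontr}
\E\,\Pi(\mathcal B\mid y)\le\E\varphi+O(1/N)+\frac1{\Pi(\mathcal U)}\int_{\mathcal B}\E'(1-\varphi)\,\mathrm d\Pi\lesssim\frac1N.
\end{equation}

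Now take a parameter outside $\mathcal B$. The condition $d\ge CL^2$ makes $\eta$ small. If $M'=M$, then \eqref{hell} and \eqref{U} give \eqref{close} with a multiple of $\eta$. Proposition \ref{prop} yields $\ell(\tau,\tau')\lesssim L\varepsilon_{d,n}$.

Suppose $M'\ne M$, so that $\gamma'=\gamma$. Use the notation of Lemma \ref{lem:second}. Since $g_2\ge0$, the average of $g_2^2$ over the atoms of $\tau'$ is at most $M'V'^2$. So \eqref{A2} gives $A'_2(g_2)\le(1+1/\gamma)V'^2$. Also $(P_jg_1)^2\le P_jg_2$. Under the primed law, the $L^2$ norms of $U_{j,1}(g_1)$, $U_{j,1}(g_2)$ and $U_{j,2}(g_1)$ are therefore of order at most $\sqrt{V'}+\sigma$, $V'+\sigma$ and $V'+\sigma^2$, uniformly in $M'$. The same holds under the true law, with $V$ in place of $V'$.

By \eqref{hell}, Lemma \ref{lem:second} applies. The difference $|1/(M\gamma+1)-1/(M'\gamma+1)|$ is bounded below, so
\[
V+V'\lesssim\eta\sigma\lesssim L(nd)^{-1/2}.
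\]
This implies $\diam(\tau)\lesssim L^{1/2}(nd)^{-1/4}$, which proves the last assertion of the theorem. It also gives
\[
\ell(\tau,\tau')\le\sqrt{MV}+\sqrt{M'V'}\lesssim L(nd)^{-1/4}\le L\varepsilon_{d,n},
\]
where the final step uses the term $r=2$ of \eqref{rate} and $M\ge3$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}
The lower bound is the case $r=M$ of Theorem \ref{thm:main}. For the upper bound, by \eqref{hcontr}, it suffices to prove the following. If the densities of one group under $\tau$ and $\tau'$ are at Hellinger distance at most $\eta\le\eta_0\sigma^{M\gamma}$, then
\begin{equation}\label{goal}
\ell(\tau,\tau')\lesssim\rho\,\eta^{1/M},\qquad\rho=M\sqrt{10\log n/n}.
\end{equation}
If $\eta\le\sigma^{M(M-1)/2}$, then $\psi(\eta)=\sigma\eta^{1/M}$. If $\rho>1$, then $n$ is bounded. In both cases Proposition \ref{prop} gives \eqref{goal}, so we assume $\eta>\sigma^{M(M-1)/2}$ and $\rho\le1$.

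\emph{Step 1: a nearly unbiased statistic.} Let $X=\sum_mw_{j,m}\tau_m$. For $c\in[-1,2]$, \eqref{CR} gives
\[
F_c(\tau):=\E\{1-\iu(X-c)/\rho\}^{-M\gamma}=\prod_m\{1-\iu(\tau_m-c)/\rho\}^{-\gamma}.
\]
Put $\beta=\rho^2/10$ and $\lambda=\beta/\{(1-\beta)\rho\}$. Let $\omega_k=\beta^{M\gamma}(M\gamma)_k(1-\beta)^k/k!$, where $(\cdot)_k$ is the rising factorial. The negative binomial series gives
\[
\sum_{k\ge0}\omega_k\{1+\iu\lambda(X-c)\}^k=\{1-\iu(X-c)/\rho\}^{-M\gamma}.
\]
Accordingly, define
\[
W_c=\sum_{k\le n}\omega_k\prod_{l\le k}\{1+\iu\lambda(y_{j,l}-c)\}.
\]
Given $P_j$, the $k$-th product has mean $\{1+\iu\lambda(X-c)\}^k$ and $L^2$ norm at most $(1+5\lambda^2)^{k/2}$. Moreover $(1-\beta)(1+5\lambda^2)^{1/2}\le1-\beta/2\le(1-\beta/4)^2$. Summing the series and its tail, we find
\[
\|W_c\|_{L^2}\le2^{M\gamma},\qquad|\E W_c-F_c(\tau)|\le4^{M\gamma}e^{-\beta n/4}\lesssim\eta.
\]
By \eqref{hell}, $|F_c(\tau)-F_c(\tau')|\lesssim\eta$ for all $c\in[-1,2]$.

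\emph{Step 2: recovering an atom.} Put $x_m=(\tau_m-\tau_1)/\rho$ and $x'_m=(\tau'_m-\tau_1)/\rho$, and let $r$ be the number of entries of $x$ in $(-c_0,c_0)$. Take $c=\tau_1+u\rho$ with $|u|\le1$. Since $|x_m|\le1/\rho$, we have $|F_c(\tau)|\gtrsim\rho^{\gamma(M-r)}$. Hence
\[
F_c(\tau')/F_c(\tau)=1+O(\eta'),\qquad\eta'=\eta\rho^{-\gamma(M-r)}\le\eta_0.
\]
This ratio equals $e^{-\gamma\chi(u)}$, where $\chi$ is a continuous logarithm of $Q_{x'}(u-\iu)/Q_x(u-\iu)$. By continuity, $\chi(u)=2\pi\iu k/\gamma+O(\eta')$ for a single integer $k$. So there is a constant $\zeta$ with $|Q_x-\zeta Q_{x'}|\lesssim\eta'|Q_x(\iu)|$ on the segment $[-1,1]-\iu$. By equivalence of norms, the same bound holds for $\|Q_x-\zeta Q_{x'}\|$.

Since $\eta\rho^{-M\gamma}\le1$, Lemma \ref{lem:root} gives
\[
\dist(\tau_1,\tau')\lesssim\rho\,(\eta')^{1/r}=\rho^{1+\gamma}(\eta\rho^{-M\gamma})^{1/r}\le\rho^{1+\gamma}(\eta\rho^{-M\gamma})^{1/M}=\rho\,\eta^{1/M}.
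\]
The argument applies to every atom of $\tau$ and of $\tau'$, which proves \eqref{goal}. \qed

\end{document}
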